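\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IL}{\mathbb{L}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\Var}{\mathbb V\mathrm{ar}}
\newcommand{\Cov}{\mathbb C\mathrm{ov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
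\newtheorem{rem}[thm]{Remark}
\newtheorem{exs}[thm]{Examples}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf Multiplicative deconvolution in survival analysis:\\[.5ex]
dependency in place of a known error law}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A positive stationary process is observed with i.i.d.\ multiplicative errors. The
error law is unknown, and there are neither replicates nor a sample of errors. We
show that linear mean reversion of the signal, which puts no restriction on the
shape of its marginal law, can replace this missing information. It yields a
difference equation for the Mellin transform, which identifies the laws of both
signal and error as soon as one of the two marginals is moment determinate.
Without such a condition identifiability can fail. From the equation we build a
fully data-driven estimator of the survival function, prove an oracle-type
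inequality and derive minimax lower bounds that match its rates. For polynomially
decaying Mellin transforms the minimax rate is $n^{-2s/(2s+2\gamma)}$, compared
with $n^{-2s/(2s+2\gamma-1)}$ for a known error law. If the transforms of signal
and error decay like $e^{-a|t|}$ and $e^{-b|t|}$, it is
$n^{-\min(a,2\pi)/(a+b)}$ up to logarithms. Thus ignorance of the error law costs
at most logarithms for $a\le2\pi$, while beyond $2\pi$ smoother signals are harder
to estimate.
\end{abstract}

{\footnotesize
\noindent\emph{Keywords:} Survival analysis, Multiplicative measurement errors,
Unknown error distribution, Mellin transform, Moment problem, Adaptivity, Minimax
theory\\
\emph{MSC 2020 subject classifications:} Primary 62G05; secondary 62M10, 62N02, 62C20.}

\section{Introduction}

The object of this paper is the survival function $S(x)=\IP(X_0>x)$ of a strictly
stationary process $X=(X_j)_{j\in\IZ}$ with values in $\IR_+=(0,\infty)$, which is
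seen only through
\[
Y_j=X_jU_j,\qquad j\in\IZ .
\]
The errors $U_j$ are positive, i.i.d.\ and independent of $X$. Their law is
unknown, and the data consist of a single stretch of the process $Y$. We fix the
scale by $\IE(U_0)=1$, assume $\IE(Y_0^2)<\infty$, and call such a pair $(X,U)$ a
\emph{model}. We write $m:=\IE(X_0)=\IE(Y_0)$. For independent $X_j$ the function
$S$ is not identifiable, because signal and error can be interchanged. We show that
a standard form of serial dependence removes this obstacle, and we determine the
remaining cost of not knowing the error law.

The problem goes back to multiplicative censoring \cite{Var}. For a general known
error density, Mellin transform estimators were developed in \cite{BG,BCJ}. Our
starting point is the work of Brenner Miguel and Phandoidaen \cite{BMP}. They
estimate $S$ for a known error density and show that weak dependence of $X$ does
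not spoil the rate $n^{-2s/(2s+2\gamma-1)}$ of the independent case. Their example
of a dependent signal is the Gamma autoregression of \cite{GL}. Stochastic
volatility models are treated in a similar way in \cite{BM}. Unknown multiplicative
errors are considered in \cite{BJS,JS}, where a second sample, drawn from the error
law, is required.

For additive errors it is known that dependence can identify the noise. Hu and Shum
\cite{HS} assume a Markov structure and the injectivity of certain operators.
Gassiat, Le~Corff and Leh\'ericy \cite{GLL20,GLL22} need no assumption on the
noise. After taking logarithms, however, they require $z\mapsto\IE(X_0^z)$ to be an
entire function of order less than two (less than three for certain Markov chains).
This excludes all Gamma, Weibull and Beta laws, and the rates in \cite{GLL22} are
logarithmic. Polynomial rates are available for replicated measurements, through
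the differential equation behind Kotlarski's lemma \cite{Kot,LV,CK}. Schennach
\cite{Sch} noticed that this equation only needs a conditionally unbiased second
measurement. We borrow that idea and let the future of the process play the part of
the second measurement. Since the dynamics are additive and the errors
multiplicative, the result is a \emph{difference} equation across a strip in the
complex plane. Its homogeneous solutions are all periodic functions and not just
the constants. They cause both the exceptions to identifiability and the threshold
$2\pi$ in the rates.

We use two notions of dependency.

\paragraph{Linear mean reversion}
Let $\sG_0:=\sigma(X_j:j\le0)$. Our structural assumption is that for some
$p\in\IN$ and some unknown $\theta\in\IR^p$,
\begin{equation*}
X_0-m=\sum_{k=1}^p\theta_k\,\IE(X_k-m\mid\sG_0).\tag*{\textbf{[L]}}
\end{equation*}
Restrictions of this type are common in volatility modelling, see \cite{MR}. For
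$p=1$ and non-constant $X$ the condition says that
$\IE(X_1\mid\sG_0)=m+\rho(X_0-m)$ with $\rho=1/\theta_1$. This covers AR(1)
processes, in particular the example of \cite{BMP}. It also covers sampled
L\'evy-driven Ornstein--Uhlenbeck processes, and sampled diffusions with linear
drift and an arbitrary square-integrable diffusion coefficient. Every marginal law
with finite variance occurs: keep the current value with probability $\rho$ and
draw a new one otherwise. Larger $p$ covers the following processes.
\begin{itemize}
\item Causal ARMA$(p,q)$ processes with $q<p$, a non-zero $p$-th autoregressive
coefficient and martingale difference innovations.
\item Sums of $p$ independent processes of the first kind, as in the multi-factor
volatility models of \cite{BNS}. Here $1-\sum_k\theta_kx^k=\prod_l(1-x/\rho_l)$.
\item Functions of finite Markov chains with an invertible transition matrix, by
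the Cayley--Hamilton theorem.
\end{itemize}

\paragraph{Absolutely regular mixing}
Let $\beta(k)$ be the total variation distance between the joint law of
$((X_j)_{j\le0},(X_j)_{j\ge k})$ and the product of its two marginals. The risk
bounds assume that $\beta(k)$ decays geometrically. Identifiability needs no mixing.

\medskip
Our contributions are
\begin{itemize}
\item an identifiability theorem which needs no densities, no Markov property and
no knowledge of $p$ (Theorem \ref{thm:id}), together with a counterexample showing
that \textbf{[L]} alone is not enough (Proposition \ref{prop:counter});
\item an explicit estimator of $S$, which is itself a survival function and has no
constant to calibrate, with an oracle-type inequality (Theorem \ref{thm:oracle});
\item the minimax rates in four regimes of smoothness, all attained by this one
estimator. They are determined up to constants for ordinary smooth signals, and up
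to factors of lower order otherwise (Corollary \ref{cor:upper} and Theorem
\ref{thm:lower}).
\end{itemize}

Section \ref{sec:id} treats identifiability, Section \ref{sec:dd} the estimator and
Section \ref{sec:mm} the minimax theory. All proofs are collected in the Appendix,
Section \ref{sec:app}.

\section{Identifiability}\label{sec:id}

\paragraph{Mellin transform}
For a positive random variable $V$ put $\sM_V(z):=\IE(V^z)$. For a stationary
process the symbol refers to the marginal law. If $V$ has density $f$, then
$\sM_V(c-1+it)$ is the quantity $\sM_c[f](t)$ of \cite{BMP}. In every model,
$\sM_X$, $\sM_U$ and $\sM_Y=\sM_X\sM_U$ are bounded and continuous on
$0\le\Re z\le2$ and holomorphic inside. Fubini's theorem gives
$\int_0^\infty x^{-1/2+it}S(x)dx=\sM_X(\frac12+it)/(\frac12+it)$. With $\|\cdot\|$
the norm of $\IL^2(\IR_+)$, Plancherel's identity therefore yields for two signals
$X,X'$
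\begin{equation}\label{eq:planch}
\|S-S'\|^2=\frac1{2\pi}\int_\IR
\frac{|\sM_X(\frac12+it)-\sM_{X'}(\frac12+it)|^2}{1/4+t^2}\,dt .
\end{equation}
Throughout, $\br t:=1+|t|$.

\paragraph{The difference equation}
Let $0\le\Re z\le1$. Multiply \textbf{[L]} by $Y_0^z$ and take expectations. For
$k\ge1$ the error $U_k$ has mean one and is independent of $(X,Y_0)$, so $X_k$ may
be replaced by $Y_k$. We obtain
\begin{equation}\label{eq:key}
\sM_X(z+1)\sM_U(z)=m\sM_Y(z)+\sum_{k=1}^p\theta_k\,\IE\big((Y_k-m)Y_0^z\big).
\end{equation}
After division by $\sM_Y(z)$ the error law cancels, and $\sM_X(z+1)/\sM_X(z)$ is
expressed by $\theta$ and the law of the observations.

\begin{thm}\label{thm:id}
Let $(X,U)$ and $(X',U')$ be two models satisfying \textbf{[L]}, possibly with
different orders and coefficients, whose observed processes have the same law. Then
$\sM_{X'}/\sM_X=\sM_U/\sM_{U'}$ extends to a meromorphic function on $\IC$ with
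period one. Suppose in addition that one of the following holds.
\begin{enumerate}
\item[(a)] At least one of $X_0$, $1/X_0$, $U_0$, $1/U_0$ has moments of all orders,
and no other law on $\IR_+$ has the same moments.
\item[(b)] $\sM_Y$ has no zero in $0<\Re z\le1$.
\end{enumerate}
Then $U_0$ and $U_0'$ have the same law, and so do the processes $X$ and $X'$.
\end{thm}

Condition (a) concerns only the true model and not its competitor. A Gamma or a
bounded signal is thus identified under every error law with finite variance.
Likewise, bounded or $\chi^2$ errors are identified for every signal satisfying
\textbf{[L]}. The periodic factor in the theorem does occur. It is the one from
Stieltjes' example of an indeterminate moment problem \cite{Sti}, whose connection
with length biasing is studied in \cite{Pak}.

\begin{prop}\label{prop:counter}
For all sufficiently small $\epsilon>0$ there are two models with geometrically
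$\beta$-mixing signals, satisfying \textbf{[L]} with $p=1$ and the same $\theta_1$,
such that the observed processes have the same law and
$\sM_{X'}(z)=(1+\epsilon\sin2\pi z)\sM_X(z)$.
\end{prop}

\section{Data-driven method}\label{sec:dd}

From now on $p$ is known and we observe $Y_1,\dots,Y_{n+2p}$ with $n\ge3$. Put
$r_k:=\Cov(X_0,X_k)$ and $\Gamma:=(r_{j+k})_{j,k=1}^p$. For a constant $L\ge1$,
which the estimator does not use, we assume the following.
\begin{enumerate}
\item[\textbf{[A1]}] \textbf{[L]} holds, $\Gamma$ is invertible with
$\|\Gamma^{-1}\|\le L$, and $\beta(k)\le Le^{-k/L}$ for all $k\geq1$.
\item[\textbf{[A2]}] $\IE(Y_0^9)+\IE(|\log Y_0|^9)\le L$, and $U_0$ has a density
$g$ with $\sup_xxg(x)\le L$.
\item[\textbf{[A3]}] $|\sM_X(x+it)|\ge\exp(-L\br t^2)$ for $x\in[0,1]$ and $t\in\IR$.
\end{enumerate}
For $p=1$ the matrix $\Gamma$ is the number $\rho^2\Var(X_0)$. The bound on $xg$ is
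also used in \cite{BMP}. Assumption \textbf{[A3]} holds for all Beta, Gamma, Weibull
and log-normal laws.

\paragraph{Estimation strategy}
Consider the two characteristic functions
\[
A(u):=\sM_X(iu)\sM_U(iu),\qquad B(u):=m^{-1}\sM_X(1+iu)\sM_U(iu).
\]
Let $Y_{j,0}:=1$ and $Y_{j,k}:=Y_{j+k}$ for $1\le k\le p$, and put
$A_k(u):=\IE(Y_{0,k}Y_0^{iu})$. Then $A=A_0$, and \eqref{eq:key} reads
\begin{equation}\label{eq:B}
B=\sum_{k=0}^p\vartheta_kA_k,\qquad \vartheta_k:=\theta_k/m\quad(k\ge1),\qquad
\vartheta_0:=1-\sum_{k=1}^p\vartheta_kA_k(0).
\end{equation}
Multiplying \textbf{[L]} by $X_{-j}-m$, $1\le j\le p$, gives the shifted
Yule--Walker equations $\theta=\Gamma^{-1}(r_1,\dots,r_p)^\top$, compare \cite{Wal}.
They involve only the observable quantities $r_k=\Cov(Y_0,Y_k)$, $k\ge1$.

The next formula solves the difference equation. It is a form of N\"orlund's
principal solution \cite{Nor}. Recursions between $\sM_X(z+1)$ and $\sM_X(z)$ have
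been used for inference on directly observed exponential functionals in \cite{BP}.

\begin{prop}\label{prop:inv}
Assume \textbf{[A2]} and \textbf{[A3]}. Let $\ell$ be the continuous logarithm of
$u\mapsto\sM_X(1+iu)/(m\sM_X(iu))$ with $\ell(0)=0$. Then $|\ell(u)|\le C(L)\br u^4$
and, for $t\in\IR$,
\[
\sM_X(\tfrac12+it)=m^{1/2+it}\exp\Big(\frac i2\int_\IR G(t,u)\ell(u)\,du\Big),
\qquad G(t,u):=\tanh\pi(t-u)+\coth\pi u .
\]
\end{prop}

Note that $e^\ell=B/A$ wherever $A\ne0$. From
$G(t,u)=\cosh(\pi t)/(\cosh\pi(t-u)\sinh\pi u)$ we get
\begin{equation}\label{eq:G}
|G(t,u)|\le C(1+|u|^{-1})\,e_t(u),\qquad e_t(u):=e^{-2\pi(|u|-|t|)_+}.
\end{equation}

\paragraph{The estimator}
Define
\[
\wh m:=\frac1n\sum_{j=1}^nY_j,\qquad
\wh r_k:=\frac1n\sum_{j=1}^nY_jY_{j+k}-\wh m^2,\qquad
\wh A_k(u):=\frac1n\sum_{j=1}^nY_{j,k}Y_j^{iu}.
\]
Insert these into the Yule--Walker equations and into \eqref{eq:B} to obtain
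$\wh\theta$, $\wh\vartheta$, $\wh A$ and $\wh B$, with $\wh\theta:=0$ if $\wh\Gamma$
is singular. By construction $\wh A(0)=\wh B(0)=1$. Put $H:=|A|^{-2}+|B|^{-2}$ and
$\wh H:=|\wh A|^{-2}+|\wh B|^{-2}$, where the value $\infty$ is allowed. With
$\sup\emptyset:=0$ let
\[
\mathsf K(h,x):=\sup\Big\{K\ge0:\ \int_{-K}^Kh(u)du\le x,\quad
\sup_{|u|\le K}h(u)\le\frac x{\log^2n}\Big\}.
\]
The second constraint is a threshold in the spirit of \cite{Neu}. Our cut-off is
$\wh K:=\mathsf K(\wh H,n)$. On $[-\wh K,\wh K]$ let $\wh\ell$ be the continuous
logarithm of $\wh B/\wh A$ with $\wh\ell(0)=0$. With $\lambda(K):=K-\log(1+K)$ set
\begin{align*}
\wh\sM(t)&:=\wh m^{1/2+it}\exp\Big(\frac i2\int_{-\wh K}^{\wh K}G(t,u)\wh\ell(u)du\Big),\\
\check S(x)&:=\frac1{2\pi}\int_{|t|\le\lambda(\wh K)}x^{-1/2-it}\frac{\wh\sM(t)}{1/2+it}\,dt .
\end{align*}
The function $\check S$ is real, because $\wh\sM(-t)$ is the conjugate of
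$\wh\sM(t)$. Finally, $\wh S$ is the $\IL^2(\IR_+)$-projection of $\check S$ onto
the closed convex set of non-increasing functions $\IR_+\to[0,1]$ with integral at
most $2\wh m$. Hence $\wh S$ is the survival function of a law on $[0,\infty)$.

\begin{thm}\label{thm:oracle}
Assume \textbf{[A1]}--\textbf{[A3]}. Let $K_n:=\mathsf K(H,n/2)$ and
$\Delta_K(t):=\int_{-K}^Ke_t(u)^2H(u)du$. Then
\[
\IE(\|\wh S-S\|^2)\le C\inf_{0\le K\le K_n}\int_\IR
\frac{|\sM_X(\frac12+it)|^2}{1+t^2}
\min\Big\{1,\ \frac{\Delta_K(t)}n+e^{-4\pi(\lambda(K)-|t|)}\Big\}dt+\frac Cn,
\]
where $C$ depends only on $p$ and $L$.
\end{thm}

In particular, $\wh S$ is consistent if $\sM_U$ has no zero on the imaginary axis.
The two summands in the minimum describe two effects. With a known error law, the
relative error at frequency $t$ is determined by the data at that frequency. Here
the errors at all lower frequencies accumulate, which gives $\Delta_K(t)/n$.
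Moreover, the unusable frequencies beyond $K$ influence those below $K$, and this
influence decays only at the fixed exponential rate $2\pi$. The next section shows
that no estimator can avoid either effect.

\section{Minimax}\label{sec:mm}

Let $\alpha,a,\sigma>0$, $\gamma\ge1$ and $b\ge0$. Put $s:=\alpha+\frac12$ and
$w_U(t):=\br t^{-\gamma}e^{-b|t|}$. We consider the four cases of Table \ref{tab}.
Let $\overline w_X:=w_X$, except in case (III), where
$\overline w_X(t):=\br t^{\alpha}e^{-a|t|}$. Denote by $\sP(L)$ the set of models
which satisfy \textbf{[A1]}--\textbf{[A3]} and, for $x\in[0,1]$ and $t\in\IR$,
\begin{equation}\label{eq:class}
L^{-1}w_X(t)\le|\sM_X(x+it)|\le L\overline w_X(t),\qquad
|\sM_U(x+it)|\ge L^{-1}w_U(t).
\end{equation}
In cases (I) and (II) the squared bias of a spectral cut-off at $k$ is of order
$k^{-2s}$, so $s$ and $\gamma$ play the same roles as in \cite{BMP}. The fourth
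column of the table shows the rates that the risk bound of \cite{BMP} gives for a
known error density.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
&$w_X(t)$&&$g$ known&$\varrho_n$ ($g$ unknown)\\\midrule
(I)&$\br t^{-\alpha}$&$b=0$&$n^{-2s/(2s+2\gamma-1)}$&$n^{-2s/(2s+2\gamma)}$\\
(II)&$\br t^{-\alpha}$&$b>0$&$(\log n)^{-2s}$&$(\log n)^{-2s}$\\
(III)&$\br t^{-\alpha}e^{-a|t|}$&$b\ge0$&$n^{-a/(a+b)}(\log n)^{O(1)}$&
$n^{-\min(a,2\pi)/(a+b)}$\\
(IV)&$e^{-\sigma^2t^2/2}$&$b\ge0$&$n^{-1+o(1)}$&$\exp(-4\pi\sqrt{\log n}/\sigma)$\\
\bottomrule
\end{tabular}
\caption{The four regimes and their rates.}\label{tab}
\end{table}

\begin{cor}\label{cor:upper}
As $n\to\infty$,
\[
\sup_{\sP(L)}\IE(\|\wh S-S\|^2)\le
\begin{cases}
C\varrho_n&\text{in cases (I) and (II)},\\
(\log n)^C\varrho_n&\text{in case (III)},\\
\varrho_n^{1+o(1)}&\text{in case (IV)}.
\end{cases}
\]
\end{cor}

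\begin{thm}\label{thm:lower}
There is $L_0$, depending on $p$, $w_X$ and $w_U$, such that for $L\ge L_0$ and
$n\to\infty$,
\[
\inf_{T}\sup_{\sP(L)}\IE(\|T-S\|^2)\ge
\begin{cases}
c\varrho_n&\text{in cases (I) and (II)},\\
c(\log n)^{-2s-1}\varrho_n&\text{in case (III)},\\
\varrho_n^{1+o(1)}&\text{in case (IV)}.
\end{cases}
\]
Here $c>0$ and the infimum is over all estimators based on $Y_1,\dots,Y_{n+2p}$.
The bounds already hold on a subclass on which $m$ and $\theta$ are fixed.
\end{thm}

In case (I), not knowing the error law has exactly the effect of raising $\gamma$
by $1/2$. In case (III) the exponent agrees with the one for known errors if and
only if $a\le2\pi$. Beyond $2\pi$ it decreases to zero as the signal gets smoother.
In case (IV), which contains the log-normal laws, no polynomial rate is possible
even for $b=0$. The survival functions of case (IV) lie in Mellin--Sobolev
ellipsoids of every order. Hence, in contrast to \cite{BMP}, there is no polynomial
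rate uniformly over such an ellipsoid of large radius, and the lower bound on
$|\sM_X|$ in \eqref{eq:class} cannot be dropped in case (I).

\begin{exs}
Beta signals with rescaled uniform or Beta errors belong to case (I). By Stirling's
formula, Gamma signals belong to case (III) with $a=\pi/2$, and Weibull signals of
shape $d$ with $a=\pi/(2d)$. The threshold $a=2\pi$ corresponds to $d=1/4$. The
Gamma autoregression simulated in \cite{BMP}, with $0<\rho<1$, is geometrically
$\beta$-mixing, because bounded sets are small and $1+x$ is a drift function. Under
uniform errors its survival function is therefore estimated at the rate
$(\log n)^C/n$ by a procedure that knows nothing about the errors except their
mean. Under $\chi^2_1$ errors the bound is $(\log n)^C/\sqrt n$, again with the
exponent obtained for known errors.
\end{exs}

\begin{rem}
We have not determined the lower-order factors in cases (III) and (IV), and the
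exponent $9$ in \textbf{[A2]} is not optimised. Theorem \ref{thm:lower} concerns
the class defined by \textbf{[L]}. Smaller classes, such as autoregressions with
independent innovations, may allow faster rates.
\end{rem}

\section{Appendix}\label{sec:app}

\subsection{Useful inequalities}

We use the following known results, in which $C$ is a numerical constant.
\begin{enumerate}
\item[(U1)] (Davydov \cite{Dav}.) If the $\beta$-coefficient between $\xi$ and
$\xi'$ is at most $\beta$, then
$|\Cov(\xi,\xi')|\le C\beta^{1/2}\IE(|\xi|^4)^{1/4}\IE(|\xi'|^4)^{1/4}$.
\item[(U2)] (Berbee \cite{Ber}.) Let $\xi_1,\dots,\xi_l$ be random vectors such that
the $\beta$-coefficient between $(\xi_1,\dots,\xi_{i-1})$ and $\xi_i$ is at most
$\beta$ for all $i$. On an enlarged probability space there are independent
$\xi_i^*$, distributed as $\xi_i$, with $\IP(\xi_i^*\ne\xi_i)\le\beta$.
\item[(U3)] (Talagrand's inequality, see \cite{KR}.) Let $T$ be a finite sum of
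independent centred vectors of norm at most $\Theta$ in a separable Hilbert space,
and $V:=\sup_{\|h\|\le1}\IE(|(T,h)|^2)$. Then for $x>0$,
$\IP(\|T\|>2\IE\|T\|+C\sqrt{Vx}+C\Theta x)\le e^{-x}$.
\item[(U4)] (Two-point bound \cite[Theorem 2.2]{Tsy}.) For two models with survival
functions $S_0,S_1$ and laws $\IP_0,\IP_1$ of the data, every estimator $T$ satisfies
$\max_i\IE_i(\|T-S_i\|^2)\ge\frac1{16}\|S_1-S_0\|^2\exp(-\KL(\IP_1,\IP_0))$.
\item[(U5)] (Landau's theorem \cite[Chapter II, \S5]{Wid}.) If $\sM_V$ is finite on
a real interval with non-empty interior, then each finite endpoint of the maximal
such interval is a singular point of $\sM_V$.
\end{enumerate}

Put $Z_j:=(Y_j,\dots,Y_{j+2p})$. Since the errors are i.i.d.\ and independent of
$X$, the $\beta$-coefficient of $(Z_j)$ at lag $k>2p$ is at most $\beta(k-2p)$.

\begin{lem}\label{lem:conc}
Under \textbf{[A1]} there are $C=C(p,L)$ and an event $\Omega_0$ with
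$\IP(\Omega_0^c)\le C/n$ having the following property. Let $F$ be a measurable map
into a separable Hilbert space and $T_N:=\sum_{j=1}^N(F(Z_j)-\IE F(Z_j))$. Suppose
that $\|F\|\le\Theta$, $\IE(\|T_N\|^2)\le N\Psi^2$ and $\IE(|(T_N,h)|^2)\le N\Phi^2$
for all $N$ and all $\|h\|\le1$. Then for $x>0$,
\[
\IP\Big(\Omega_0\cap\big\{\|T_n\|>C(\Psi\sqrt n+\Phi\sqrt{nx}+\Theta x\log^2n)\big\}\Big)
\le2e^{-x}.
\]
\end{lem}

\begin{proof}
Cut $Z_1,\dots,Z_n$ into consecutive blocks of length $N=\lceil\log^2n\rceil$, the
last one possibly shorter. Apply (U2) separately to the odd and the even blocks,
and let $\Omega_0$ be the event that every block equals its copy. Then
$\IP(\Omega_0^c)\le Cne^{-N/L}\le C/n$. In each of the two families, the centred
sums of $F$ over the copied blocks are independent and bounded by $2N\Theta$. Their
total has second moment at most $n\Psi^2$, and at most $n\Phi^2$ in each direction.
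Now apply (U3) twice.
\end{proof}

\subsection{Proofs of Section \ref{sec:id}}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Both signals have mean $m=\IE(Y_0)$. Fix $z$ with $0\le\Re z\le1$, put
$c_k:=\IE((X_k-m)Y_0^z)$ for $k\ge0$, and define $c_k'$ likewise. For $k\ge1$ we have
$c_k=\IE((Y_k-m)Y_0^z)=c_k'$. By \textbf{[L]} and stationarity,
$c_j=\sum_k\theta_kc_{j+k}$ and $c'_j=\sum_l\theta'_lc'_{j+l}$ for all $j\ge0$. Hence
\[
c_0=\sum_k\theta_kc_k'=\sum_{k,l}\theta_k\theta_l'c_{k+l}=\sum_l\theta_l'c_l=c_0'.
\]
Adding $m\sM_Y(z)$ gives $\sM_X(z+1)\sM_U(z)=\sM_{X'}(z+1)\sM_{U'}(z)$. The function
$P:=\sM_{X'}/\sM_X=\sM_U/\sM_{U'}$ is meromorphic on $0<\Re z<2$, and we have shown
$P(z+1)=P(z)$ for $0<\Re z<1$. So $P$ extends periodically to $\IC$. On the real
axis it is finite and positive, and $P(k)=P(1)=1$ for $k\in\IZ$. We show $P\equiv1$.

(a) Suppose that the condition holds for $X_0$. Then $P\sM_X$ is a holomorphic
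continuation of $\sM_{X'}$ to a neighbourhood of $(0,\infty)$. By (U5), $\sM_{X'}$
is finite on $(0,\infty)$, and it equals $P\sM_X$ there. Thus $X_0$ and $X_0'$ have
the same moments, hence the same law, and $P\equiv1$. For $1/X_0$ use the interval
$(-\infty,2)$ and the negative integers. For $U_0$ and $1/U_0$ argue in the same way
with $\sM_{U'}=\sM_U/P$.

(b) Neither $\sM_X$ nor $\sM_{X'}$ vanishes on $0<\Re z\le1$, so $P$ is entire and
has no zeros. Write $P=e^Q$ with $Q$ entire and real on $\IR$. Then $Q$ has period
one, so $Q(z)=\sum_{k\in\IZ}q_ke^{2\pi ikz}$ with $q_{-k}=\overline{q_k}$. It follows
that
\begin{equation}\label{eq:coef}
\int_{1/2}^{3/2}\log|P(x+it)|\,e^{-2\pi ikx}dx=q_k\cosh(2\pi kt).
\end{equation}
The map $z\mapsto\tan(\pi(z-1)/4)$ takes the strip $0<\Re z<2$ conformally onto the
unit disc, with Jacobian at least $ce^{-\pi|\Im z|}$. Transported to the disc,
$\log|\sM_X|$ and $\log|\sM_{X'}|$ are subharmonic, bounded above and finite at the
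centre. By the sub-mean value inequality they are integrable over the disc.
Therefore \eqref{eq:coef} is integrable against $e^{-\pi|t|}dt$. This forces $q_k=0$
for $k\ne0$, so $P\equiv P(1)=1$.

In both cases $\sM_U=\sM_{U'}$. By Schwarz reflection and the identity theorem,
$t\mapsto\sM_U(it)$ vanishes on no interval. The relation
$\IE(\prod_jY_j^{it_j})=\IE(\prod_jX_j^{it_j})\prod_j\sM_U(it_j)$ thus shows that the
finite-dimensional characteristic functions of $\log X$ and $\log X'$ agree on a
dense set, and hence everywhere.
\end{proof}

The counterexample and the lower bounds rest on one construction, which turns an
independent sequence into a process satisfying \textbf{[L]}. Let $(V,R)$ be positive
with $\IE(V)=1$ and $\IE(R\mid V)=V$. Let $(V_j,R_j,\varepsilon_j)_{j\in\IZ}$ be
i.i.d., where $(V_j,R_j)$ is a copy of $(V,R)$ and $\varepsilon_j$ is an independent
Bernoulli variable with mean $\rho\in(0,1)$. Put
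$N_j:=\min\{l\ge0:\varepsilon_{j-1-l}=0\}$ and
\begin{equation}\label{eq:reset}
W_j:=\prod_{l=1}^{N_j}R_{j-l},\qquad X_j:=W_jV_j .
\end{equation}
Then $W_{j+1}=\varepsilon_jW_jR_j+1-\varepsilon_j$. The observations
$Y_j=W_j\cdot V_jU_j$ depend only on the i.i.d.\ triples $(V_jU_j,R_j,\varepsilon_j)$.

\begin{lem}\label{lem:reset}
The process \eqref{eq:reset} is stationary with mean one. It satisfies
$\IE(X_1-1\mid\sG_0)=\rho(X_0-1)$ and $\beta(k)\le2\rho^{k-1}$. If
$\rho\IE(R^{\Re z})<1$ and $\IE(V^{\Re z})<\infty$, then
\[
\sM_X(z)=\frac{(1-\rho)\sM_V(z)}{1-\rho\sM_R(z)} .
\]
\end{lem}

\begin{proof}
The formula for $\sM_X$ follows from $\IP(N_0=l)=(1-\rho)\rho^l$, and it gives
$\IE(X_0)=1$. Given $V_0$ and all triples with negative index, $X_1$ has expectation
$\rho W_0V_0+1-\rho$, and these variables determine $(X_j)_{j\le0}$. With
probability $1-\rho^{k-1}$ one of $\varepsilon_1,\dots,\varepsilon_{k-1}$ vanishes.
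On that event $(X_j)_{j\ge k}$ coincides with a function of the triples with
positive index, which are independent of $\sG_0$. This gives the bound on $\beta(k)$.
\end{proof}

For a function or measure $q$ on $\IR$ we write $\wt q(z):=\int e^{zx}q(dx)$, and
for a function $f$ on $\IR^2$ we write
$\wt f(z,\zeta):=\iint e^{zx+\zeta y}f(x,y)dxdy$. If $f\ge0$, then by uniqueness of
the Fourier transform $f$ is the density of $(\log V,\log R)$ for a pair as above if
and only if
\begin{equation}\label{eq:mart}
\wt f(0,0)=\wt f(1,0)=1\quad\text{and}\quad\wt f(it,1)=\wt f(1+it,0)\quad(t\in\IR).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $\phi(z):=e^{z(z-1)/2}$ and $P(z):=1+\epsilon\sin2\pi z$. The non-degenerate
Gaussian density $f_0$ with $\wt f_0(z,\zeta)=\phi(z+\zeta)\phi(\zeta)$ satisfies
\eqref{eq:mart}. By a shift of contour,
$f_1(x,y):=f_0(x,y)+\epsilon\Im f_0(x-2\pi i,y)$ has transform
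$P(z)\wt f_0(z,\zeta)$. Since $|f_0(x-2\pi i,y)|$ is a constant multiple of
$f_0(x,y)$, the function $f_1$ is positive for small $\epsilon$. It satisfies
\eqref{eq:mart} because $P$ is periodic. In the same way, $P\phi$ is the Mellin
transform of a law with mean one.

Let $(V,R)$ and $(V',R')$ correspond to $f_0$ and $f_1$, and take $\sM_U=P\phi$ and
$\sM_{U'}=\phi$. The pairs $(VU,R)$ and $(V'U',R')$ have the same joint Mellin
transform and hence the same law. Construction \eqref{eq:reset} with
$\rho<1/\IE(R^2)$ and Lemma \ref{lem:reset} give the claim.
\end{proof}

\subsection{Proofs of Section \ref{sec:dd}}

In this subsection $c$, $C$ and $n_0$ denote positive constants that depend only on
$p$ and $L$. The assumptions give $e^{-L}\le m\le C$ and $|\vartheta|\le C$.

\begin{proof}[Proof of Proposition \ref{prop:inv}]
On $0\le\Re z\le1$ let $\Lambda(z):=\log\sM_X(z)-z\log m$, with the continuous
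branch that is real on $[0,1]$. Then $\Lambda(0)=\Lambda(1)=0$ and
$\ell(u)=\Lambda(1+iu)-\Lambda(iu)$. From $|\log X_0|\le X_0+|\log Y_0|+U_0$ we get
$|\sM_X'|\le\IE((1+X_0)|\log X_0|)\le C$. By \textbf{[A3]},
$|\Re\Lambda(x+it)|\le C\br t^2$. Using \textbf{[A3]} once more, together with the
interior gradient estimate for harmonic functions, we obtain
\[
|\Lambda'(x+it)|\le C\min\Big\{e^{L\br t^2},\ \frac{\br t^2}{\min(x,1-x)}\Big\}.
\]
Integrating first along $\Re z=\frac12$ and then horizontally gives
$|\Lambda(x+it)|\le C\br t^4$.

Fix $z_0=\frac12+it$. The function $E(z):=\cot\pi(z-z_0)-\cot\pi z$ has period one
and decays exponentially as $|\Im z|\to\infty$. The product $\Lambda E$ is bounded
near $0$ and $1$. Its only possible pole in the strip is $z_0$, with residue
$\Lambda(z_0)/\pi$. Integration over the boundary of the strip gives
$2i\Lambda(z_0)=i\int\ell(u)E(iu)du$. The claim follows from $E(iu)=iG(t,u)$.
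\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
We always have $\|\wh S-S\|^2\le4\wh m+2m$, so we may assume $n\ge n_0$. The density
of $\log U_0$ is bounded by $L$, and $H(u)\ge|\sM_U(iu)|^{-2}$. Plancherel's identity
and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\int_\IR|\sM_U(iu)|^2du\le2\pi L,\qquad K^2\le C\int_{-K}^KH(u)du\quad(K\ge0).
\end{equation}
In particular $K^+:=\mathsf K(H,4n)\le C\sqrt n$. Since $|A'|,|B'|\le C$, there is a
constant $u_0\in(0,1]$ with $|A|,|B|\ge\frac12$ on $[-u_0,u_0]$. Hence
$u_0\le K_n\le K^+$.

Put $\tau:=n^{2/9}$ and let $\Omega_1$ be the event that $Y_j\le\tau$ and
$|\log Y_j|\le\tau$ for all $1\le j\le n+2p$. By \textbf{[A2]},
$\IP(\Omega_1^c)\le C/n$. With $\|f\|_\circ^2:=\int_{-1}^1(|f|^2+|f'|^2)$ define
\begin{align*}
A_k^\tau(u)&:=\IE\big((Y_{0,k}\wedge\tau)Y_0^{iu}\big),\qquad
\xi_k(u):=\frac1n\sum_{j=1}^n(Y_{j,k}\wedge\tau)Y_j^{iu}-A_k^\tau(u),\\
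\epsilon&:=\frac1n+\sum_{k=0}^p\Big|\frac1n\sum_{j=1}^nY_{j+k}-m\Big|
+\sum_{k=1}^{2p}\Big|\frac1n\sum_{j=1}^nY_jY_{j+k}-\IE(Y_0Y_k)\Big|,\\
J&:=\epsilon+\sum_{k=0}^p\|\wh A_k-A_k\|_\circ .
\end{align*}
Let $\delta_n:=n^{-1/36}\log^2n$. We call a random variable $Q\ge0$ \emph{tame} if
\[
\IP\big(\Omega_0\cap\Omega_1\cap\{Q>C(1+\sqrt x+\delta_nx)\}\big)\le Ce^{-x}
\quad\text{for all }x>0.
\]
Sums of a bounded number of tame variables, and their constant multiples, are tame.
Since $\delta_n\to0$, a tame variable satisfies
$\IE(Q^2e^{4Q}\Ii_{\Omega_0\cap\Omega_1})\le C$ for $n\ge n_0$. The probabilistic
input is the following lemma, whose proof is given afterwards.

\begin{lem}\label{lem:good}
We have $\IE(J^2)\le C/n$ and $\IE(|\xi_k(u)|^2)\le C/n$. The variable
$\sqrt n\,\epsilon$ is tame, and so is $\sqrt n\,|\int h\xi_k|$ for every
deterministic $h$ supported in $[-K^+,K^+]$ with $\int|h|^2\le1$. Moreover, there is
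an event $\Omega\subset\Omega_0\cap\Omega_1$ with $\IP(\Omega^c)\le C/n$ on which,
for $0\le k\le p$,
\[
J\le1,\qquad\epsilon+\sup_{|u|\le K^+}|\xi_k(u)|\le C\sqrt{\frac{\log n}n},\qquad
\int_{-K^+}^{K^+}H|\xi_k|^2\le C .
\]
\end{lem}

\emph{Step 1: the cut-off.} On $\Omega$ the quantity $\epsilon$ is small, so
\textbf{[A1]} gives $|\wh\vartheta-\vartheta|+|\log(\wh m/m)|\le C\epsilon$. Since
$U_0$ is independent of $(X_0,Y_{0,k})$, we have $|A_k^\tau(u)|\le C|\sM_U(iu)|$ and
$|A_k^\tau(u)-A_k(u)|\le C\tau^{-8}|\sM_U(iu)|$. Hence on $\Omega$,
\begin{equation}\label{eq:dec}
\wh A-A=\xi_0,\qquad\wh B-B=\sum_{k=0}^p\wh\vartheta_k\xi_k+\eta,\qquad
|\eta(u)|\le C\epsilon|\sM_U(iu)| .
\end{equation}
On $[-K^+,K^+]$ we have $\sqrt H\le2\sqrt n/\log n$. Therefore $|\wh A/A-1|$ and
$|\wh B/B-1|$ are at most $\frac14$ there, and $H/2\le\wh H\le2H$. By continuity of
$H$, one of the two constraints defining $K^+$ holds with equality at $K^+$. It
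follows that on $\Omega$
\[
K_n\le\wh K\le K^+,\qquad
\wh\ell-\ell=\operatorname{Log}(\wh B/B)-\operatorname{Log}(\wh A/A)
\quad\text{on }[-\wh K,\wh K],
\]
where $\operatorname{Log}$ is the principal branch. In particular
$|\wh\ell-\ell|\le1$ on that interval.

\emph{Step 2: a single frequency.} Fix $K_0\in[u_0,K_n]$ and $t$ with
$|t|\le\lambda(K^+)$. The function $\lambda$ is strictly increasing. Put
$K:=\max\{K_0,\lambda^{-1}(|t|)\}$ and $\Delta:=\Delta_K(t)$. Both are deterministic,
with $|t|\le K\le K^+$. Applying \eqref{eq:CS} to $\max(|t|,u_0)$ gives
\begin{equation}\label{eq:Delta}
c\br t^2\le\Delta\le4n .
\end{equation}
We work on $\Omega_t:=\Omega\cap\{|t|\le\lambda(\wh K)\}$, where $K\le\wh K$. By
Proposition \ref{prop:inv}, $\wh\sM(t)=\sM_X(\frac12+it)e^{D}$ with
\[
D=D(t):=(\tfrac12+it)\log\frac{\wh m}m+
\frac i2\int_\IR G(t,u)\big(\wh\ell(u)\Ii_{\{|u|\le\wh K\}}-\ell(u)\big)du .
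\]
By \eqref{eq:Delta} the first term has modulus at most $C\epsilon\sqrt\Delta$. We
split the integral into three ranges and use \eqref{eq:G} on each.

On $|u|>K$ the bracket is bounded by $C\br u^4$. This range contributes at most
\[
C\br K^4e^{-2\pi(K-|t|)}\le Ce^{-2\pi(\lambda(K)-|t|)}\le C .
\]

On $|u|\le u_0$ the functions $A,B,\wh A,\wh B$ are bounded away from zero. So the
$\IL^2$-norm of $(\wh\ell-\ell)'$ on this interval is at most
$C(\|\wh A-A\|_\circ+\|\wh B-B\|_\circ)\le CJ$. Since $\wh\ell(0)=\ell(0)$, we get
$|\wh\ell(u)-\ell(u)|\le CJ|u|^{1/2}$. This range contributes at most $CJ\le C$.

On $u_0<|u|\le K$, Taylor's formula and \eqref{eq:dec} give
\[
\Big|\wh\ell-\ell-\Big(\sum_k\frac{\wh\vartheta_k\xi_k}B+\frac\eta B-\frac{\xi_0}A\Big)\Big|
\le C\,\Xi,\qquad
\Xi(u):=H(u)\Big(\sum_k|\xi_k(u)|^2+\epsilon^2|\sM_U(iu)|^2\Big).
\]
On this range $G(t,\cdot)/A$ and $G(t,\cdot)/B$ are deterministic and have
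$\IL^2$-norm at most $C\sqrt\Delta$. By Lemma \ref{lem:good}, the terms linear in the
$\xi_k$ contribute at most $\sqrt{\Delta/n}$ times a tame variable. By
\eqref{eq:CS}, the term $\eta/B$ contributes at most $C\epsilon\sqrt\Delta$. For the
remainder, Lemma \ref{lem:good}, \eqref{eq:CS} and $H\le4n/\log^2n$ give
$\int_{-K}^K\Xi\le C$ on $\Omega$. Moreover $\IE(\Xi(u))\le CH(u)/n$. Hence the
contribution of the remainder is bounded by $C$, and by the Cauchy--Schwarz
inequality
\[
\IE\Big(\Big(\int_{-K}^Ke_t\Xi\Big)^2\Ii_\Omega\Big)
\le C\,\IE\Big(\int_{-K}^Ke_t^2\Xi\Big)\le C\frac\Delta n .
\]

Altogether $D=D_1+D_2$ on $\Omega_t$, where $|D_1|\le Q\sqrt{\Delta/n}\le2Q$ for a
tame $Q$, and
\[
|D_2|\le C,\qquad\IE(|D_2|^2\Ii_{\Omega_t})\le
C\big(\Delta/n+e^{-4\pi(\lambda(K)-|t|)}\big).
\]
Since $|e^D-1|\le C|D_1|e^{|D_1|}+C|D_2|$, we conclude that
\begin{equation}\label{eq:single}
\IE(|e^{D(t)}-1|^2\Ii_{\Omega_t})\le
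C\Big(\frac{\Delta_K(t)}n+e^{-4\pi(\lambda(K)-|t|)}\Big)\le C .
\end{equation}

\emph{Step 3: conclusion.} On $\Omega$ we have $\int S=m\le2\wh m$, so the projection
does not increase the distance to $S$. By Plancherel's identity,
\[
\|\wh S-S\|^2\Ii_\Omega\le\frac1{2\pi}\int_\IR\frac{|\sM_X(\frac12+it)|^2}{1/4+t^2}
\Big(|e^{D(t)}-1|^2\Ii_{\Omega_t}+\Ii_{\Omega\setminus\Omega_t}\Big)dt,
\]
where $\Omega_t:=\emptyset$ for $|t|>\lambda(K^+)$. The expectation of the bracket
is bounded by $C$ for all $t$. For $|t|\le\lambda(K_0)$ we have $\Omega_t=\Omega$,
and \eqref{eq:single} applies with $K=K_0$. For $|t|>\lambda(K_0)$ the minimum in
the theorem, taken at $K_0$, equals one. On the complement of $\Omega$,
\[
\IE\big((4\wh m+2m)\Ii_{\Omega^c}\big)\le6m\IP(\Omega^c)
+4\big(\IE(J^2)\IP(\Omega^c)\big)^{1/2}\le C/n .
\]
This proves the bound for $K_0\in[u_0,K_n]$. For $K_0<u_0$ the minimum in the
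theorem is at least $e^{-4\pi}$, so the bound follows from the one for $u_0$.
\end{proof}

\paragraph{Proof of the lemma}

\begin{proof}[Proof of Lemma \ref{lem:good}]
By (U1), every scalar function $F$ satisfies
\begin{equation}\label{eq:var1}
\Var\Big(\sum_{j=1}^NF(Z_j)\Big)\le CN\,\IE(|F(Z_0)|^4)^{1/2}.
\end{equation}
The variables $Y_0$, $Y_0Y_k$ and $Y_{0,k}\log Y_0$ have bounded fourth moments.
This gives the bounds on $\IE(J^2)$ and $\IE(|\xi_k(u)|^2)$, and hence
$\IP(J>1)\le C/n$.

Next let $h\in\IL^1(\IR)\cap\IL^2(\IR)$ and
$F_h(Z_j):=(Y_{j,k}\wedge\tau)\int h(u)Y_j^{iu}du$. The density of $\log U_j$ is
bounded by $L$. Integrating over $U_j$ alone and using Plancherel's identity thus
bounds the conditional expectation of $|F_h(Z_j)|^2$ by
$2\pi L\,Y_{j,k}^2\int|h|^2$. This controls the covariances at lags up to $2p$. For
$j>2p$, the error $U_0$ enters $F_h(Z_0)$ but not $F_h(Z_j)$, and conversely for
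$U_j$. We may therefore integrate out $U_0$ and $U_j$ without changing the
covariance. The resulting variables are bounded by $CY_{0,k}(\int|h|^2)^{1/2}$ and
$CY_{j,k}(\int|h|^2)^{1/2}$, so (U1) gives
\begin{equation}\label{eq:var2}
\Var\Big(\sum_{j=1}^NF_h(Z_j)\Big)\le CN\int|h|^2 .
\end{equation}
We now apply Lemma \ref{lem:conc} four times.

(i) On $\Omega_1$ we may replace each $Y_j$ in $\epsilon$ by $Y_j\wedge\tau$. This
changes the expectations by at most $C\tau^{-7}\le C/n$. By \eqref{eq:var1} the
lemma applies with $\Psi=\Phi=C$ and $\Theta=\tau^2$. Since
$\tau^2n^{-1/2}\log^2n\le\delta_n$, the variable $\sqrt n\,\epsilon$ is tame. With
$x=\log n$ we get $\epsilon\le C\sqrt{\log n/n}$ outside an event of probability
$C/n$.

(ii) For $h$ as in the statement, $\int|h|\le(2K^+)^{1/2}\le Cn^{1/4}$. By
\eqref{eq:var2} the lemma applies to $F_h$ with $\Psi=\Phi=C$ and
$\Theta=C\tau n^{1/4}$. Since $\tau n^{-1/4}\log^2n=\delta_n$, the variable
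$\sqrt n\,|\int h\xi_k|$ is tame.

(iii) For fixed $u$ take $\Psi=\Phi=C$, $\Theta=\tau$ and $x=3\log n$. A union bound
over a grid of mesh $1/n$ in $[-K^+,K^+]$ shows that $|\xi_k|\le C\sqrt{\log n/n}$ on
the grid, outside an event of probability $C/n$. On $\Omega_1$ the function $\xi_k$
has Lipschitz constant at most $C\tau^2\le C\sqrt n$, so the bound extends to the
whole interval.

(iv) In the space $\IL^2([-K^+,K^+])$ take
$F(Z_j)(u):=(Y_{j,k}\wedge\tau)Y_j^{iu}\sqrt{H(u)}$. By the definition of $K^+$,
\eqref{eq:var1} and \eqref{eq:var2}, we may choose $\Theta=2\tau\sqrt n$,
$\Psi^2=Cn$ and $\Phi^2=Cn/\log^2n$. With $x=\log n$ we obtain $\|T_n\|\le Cn$
outside an event of probability $C/n$. Since $T_n=n\xi_k\sqrt H$, this is the last
assertion.
\end{proof}

\subsection{Proofs of Section \ref{sec:mm}}

Constants may now also depend on $w_X$ and $w_U$, and $n$ is large.

\begin{proof}[Proof of Corollary \ref{cor:upper}]
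On $\sP(L)$ we have $H\le C(w_Xw_U)^{-2}$. In each case we choose $K\le K_n$ and
apply Theorem \ref{thm:oracle}. Note that
$e^{-4\pi(\lambda(K)-|t|)}=\br K^{4\pi}e^{-4\pi(K-|t|)}$.

(I) Here $H(u)\le C\br u^{2s+2\gamma-1}$. So $K:=cn^{1/(2s+2\gamma)}\le K_n$ for small
$c$, and $\Delta_K(t)\le C\br t^{2s+2\gamma}$. For $|t|\le K/2$ the exponential term
is at most $C/n$. The risk is therefore at most
\[
\frac Cn\int_0^{K/2}\br t^{2\gamma-1}dt+C\int_{K/2}^\infty t^{-2s-1}dt+\frac Cn
\le C\Big(\frac{K^{2\gamma}}n+K^{-2s}\Big)\le C\varrho_n .
\]

(II) For $K:=\log n/(4b)$ we have $H\le n^{2/3}$ on $[-K,K]$. For $|t|\le K/2$ the
minimum is at most $n^{-c}$, and the other frequencies contribute at most $CK^{-2s}$.

(III) Define $K$ by $2(a+b)K=\log n-(2\alpha+2\gamma+3)\log\log n$. For $|u|\le K$,
\[
H(u)\le Cn(\log n)^{-3}e^{-2(a+b)(K-|u|)},
\]
so $K\le K_n$. Put $d:=\min(a,2\pi)$. Since $(|u|-|t|)_++K-|u|\ge K-|t|$, the minimum
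is at most $CK^{4\pi}e^{-2d(K-|t|)_+}$. Integration against
$\br t^{2\alpha}e^{-2a|t|}$ gives $K^Ce^{-2dK}\le(\log n)^C\varrho_n$.

(IV) Fix $\delta\in(0,1)$ and let $K:=(1-\delta)\sqrt{\log n}/\sigma$. Then
$H\le n^{1-\delta}$ on $[-K,K]$. Since $e^{4\pi|t|-\sigma^2t^2}$ is integrable, the
risk is at most $C(Kn^{-\delta}+K^{4\pi}e^{-4\pi K})$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We move a factor $1+\psi$ from the Mellin transform of the error to that of the
signal. The survival function then changes in proportion to $\psi$, whereas the law
of the data changes only in proportion to
\[
\nabla\psi(z):=\psi(z)-\psi(z-1).
\]
The following lemma, proved below, makes this precise. Put
$\|\varphi\|_*:=\int|\varphi(x)|e^{20|x|}dx$.

\begin{lem}\label{lem:two}
There are $L_0$, $c$, $C$ and $\theta$, depending only on $p$, $w_X$ and $w_U$, with
the following property. Let $\varphi$ be real with $\|\varphi\|_*\le1/44$, and let
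$\psi:=\wt\varphi$ satisfy $\psi(0)=\psi(1)=0$. Then $\sP(L_0)$ contains two models
with mean one and coefficient vector $\theta$ such that
\begin{align}
\KL(\IP_1,\IP_0)&\le Cn\,I(\psi),\qquad
I(\psi):=\sum_\pm\int_\IR|\nabla\psi(\pm5+it)|^2w_X^2(t)w_U^2(t)\,dt,\label{eq:KL}\\
\|S_1-S_0\|^2&\ge c\int_\IR\frac{w_X^2(t)}{\br t^2}
\Big(|\psi(\tfrac12+it)|-Ce^{-t^2/3}|\nabla\psi(\tfrac12+it)|\Big)_+^2dt .\label{eq:sep}
\end{align}
\end{lem}

By (U4) it suffices to find in each case an admissible $\psi$ with $I(\psi)\le C/n$
for which \eqref{eq:sep} is of the asserted order. Every admissible $\psi$ is bounded
by $1/44$ on $|\Re z|\le20$. Below, $t=\Im z$, the parameter $K$ tends to infinity
with $n$, and $\delta>0$ is a constant so small that $\|\varphi\|_*\le1/44$. Let
$\mathsf n_K$ be the centred normal density with variance $2/K^2$, whose transform
is $e^{z^2/K^2}$. Multiplying a transform by $z$ corresponds to applying $-d/dx$.

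(I) Fix an integer $N$ with $2N-1\ge\alpha+\gamma$ and put
\[
\psi(z):=\delta\Big(\frac{z(z-1)}{K^2}\Big)^Ne^{z^2/K^2},\qquad K:=n^{1/(2s+2\gamma)}.
\]
From $\|\mathsf n_K^{(j)}\|_*\le C_jK^j$ we get $\|\varphi\|_*\le C\delta$. For
$|\Re z|\le6$, differentiation gives
\[
|\psi'(z)|\le CK^{-1}(\br t/K)^{\alpha+\gamma}e^{-t^2/(2K^2)}.
\]
Hence $I(\psi)\le CK^{-2\alpha-2\gamma-1}=C/n$. For $t\in[K,2K]$ we have
$|\psi(\frac12+it)|\ge\delta e^{-4}$, so \eqref{eq:sep} is at least
$cK^{-2s}=c\varrho_n$.

(II) Let $h:\IR\to[0,1]$ be even, smooth and compactly supported, with $h=0$ on
$[-2,2]$ and $h=1$ on $[3,6]$. Put
\[
\psi(z):=\delta\,\frac{z(z-1)}{K^2}\int_\IR h(u/K)e^{(z-iu)^2}du,\qquad
K:=\frac{\log n}{2b}.
\]
The integral is the transform of $x\mapsto\mathsf n_1(x)Kh_1(Kx)$, where
$h_1(x):=\int h(u)e^{-iux}du$ is a real Schwartz function. The $j$-th derivative of
this function has $\|\cdot\|_*$-norm at most $C_jK^j$, so $\|\varphi\|_*\le C\delta$.
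For $|t|\le K$ and $|\Re z|\le6$ we have $|\psi(z)|\le Ce^{-K^2}$. Hence
$I(\psi)\le C(e^{-2K^2}+e^{-2bK})\le C/n$. For $z=\frac12+it$ with $t\in[4K,5K]$ the
integral tends uniformly to $\sqrt\pi$. So \eqref{eq:sep} is at least
$cK^{-2s}\ge c\varrho_n$.

(III) and (IV). Here $\psi$ is a periodic function which is cut off at height $K$.
Fix $q\ge1$, on which $\delta$, $c$ and $C$, but not $L_0$, may depend. Put
\[
\psi(z):=\delta e^{-2\pi K}\sin(2\pi z)\chi(z),\qquad
\chi(z):=\sqrt{q/\pi}\int_{-K}^Ke^{q(z-iu)^2}du .
\]
Extending the last integral to $\IR$ would give $\chi=1$. Moreover,
$\chi'(z)=i\sqrt{q/\pi}\,(e^{q(z-iK)^2}-e^{q(z+iK)^2})$. Thus for $|\Re z|\le21$,
\[
|\chi(z)|\le Ce^{-q(|t|-K)_+^2},\qquad|\chi(z)-1|\le Ce^{-q(K-|t|)_+^2},\qquad
|\chi'(z)|\le Ce^{-q(|t|-K)^2}.
\]
It follows that $\int|\psi(x+it)|dt\le C\delta$ for $|x|\le21$. Fourier inversion on
the lines $\Re z=\pm21$ shows that $\psi=\wt\varphi$ with
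$|\varphi(x)|\le C\delta e^{-21|x|}$. The function $\varphi$ is real because $\psi$
is real on $\IR$. By periodicity of the sine, for $|\Re z|\le5$,
\begin{equation}\label{eq:nabla}
|\nabla\psi(z)|\le C\delta\,e^{2\pi(|t|-K)-q(|t|-K)^2}.
\end{equation}
For a large constant $C_1$ and $1\le t\le K-C_1$ we have
$|\psi(\frac12+it)|\ge c\delta e^{-2\pi(K-t)}$. The subtracted term in \eqref{eq:sep}
is negligible in comparison, by \eqref{eq:nabla} and $t^2/3+(K-t)^2\ge K^2/4$. Hence
\begin{equation}\label{eq:sep2}
\|S_1-S_0\|^2\ge c\int_1^{K-C_1}\frac{w_X^2(t)}{\br t^2}\,e^{-4\pi(K-t)}dt .
\end{equation}

In case (III) take $q=1$ and $K:=\log n/(2(a+b))$. Then \eqref{eq:nabla} gives
$I(\psi)\le Ce^{-2(a+b)K}=C/n$. The first and the last unit interval in
\eqref{eq:sep2} contribute at least $ce^{-4\pi K}$ and $cK^{-2s-1}e^{-2aK}$. The
larger of these is at least $c(\log n)^{-2s-1}\varrho_n$.

In case (IV) take $K^2:=(\sigma^{-2}+q^{-1})\log n$. Then
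\[
I(\psi)\le C\int_\IR e^{-q(t-K)^2-\sigma^2t^2}dt
\le C\exp\Big(-\frac{K^2}{\sigma^{-2}+q^{-1}}\Big)=\frac Cn,
\]
and \eqref{eq:sep2} is at least $ce^{-4\pi K}$. Since $q$ is arbitrary, the claim
follows.
\end{proof}

\paragraph{Proof of the lemma}

\begin{proof}[Proof of Lemma \ref{lem:two}]
No constant in this proof depends on $\varphi$.

\emph{Building blocks.} There are probability densities $q_X,q_U$ on $\IR$, with
$q_U$ bounded, such that $|\wt q_X(z)|\asymp w_X(\Im z)$ and
$|\wt q_U(z)|\asymp w_U(\Im z)$ on $|\Re z|\le10$. They are convolutions of the
following laws:
\begin{itemize}
\item Gamma laws with transforms $(1-z/20)^{-\alpha}$ and $(1-z/20)^{-\gamma}$, the
second of which has a bounded density since $\gamma\ge1$;
\item convolution powers of the infinitely divisible hyperbolic secant law, with
transforms $\cos(z/20)^{-20a}$ and $\cos(z/20)^{-20b}$;
\item the normal law with transform $e^{\sigma^2z^2/2}$.
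\end{itemize}
Let $\omega$ be the convolution of $5e^{-10|x|}$ with the standard normal density,
translated so that $\wt\omega(1)=1$. Then $|\omega'|\le10\omega$, and therefore
$\omega(x+u)\le e^{10|u|}\omega(x)$ and $\omega(x)\ge ce^{-10|x|}$. Also
$|\wt\omega|\le1$ on $0\le\Re\zeta\le1$, and
\begin{equation}\label{eq:omega}
|\zeta\wt\omega(\zeta)|\le Ce^{-(\Im\zeta)^2/3}\qquad(|\Re\zeta|\le5).
\end{equation}
To keep the perturbed densities positive, put $\kappa(x):=22|\varphi(x)|e^{10|x|}$
and
\[
\nu:=(1-\wt\kappa(0))\sum_{j\ge0}\kappa^{*j},
\]
where $*$ denotes additive convolution and $\kappa^{*0}$ is the unit mass $\delta_0$.
Since $\int\kappa(x)e^{10|x|}dx\le\frac12$, the measure $\nu$ is a probability
measure with $\kappa*\nu\le\nu$ and $\frac13\le|\wt\nu|\le2$ on $|\Re z|\le10$.

\emph{The two models.} Let $v$ and $\mu_1$ be the translates of
$q_X*\nu*(\frac34\delta_0+\frac14\omega)$ and of $q_U*\nu$ for which
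$\wt v(1)=\wt\mu_1(1)=1$. The translations are bounded by a constant. We have
$\kappa*v\le v$ and $\kappa*\mu_1\le\mu_1$. Since $q_X*\nu$ gives mass at least
$\frac12$ to a fixed bounded interval, $v(x)\ge ce^{-10|x|}$. Define
\begin{align*}
\mu_0&:=\mu_1+\varphi*\mu_1,\qquad f_0(x,y):=v(x)\omega(y-x),\\
f_1(x,y)&:=f_0(x,y)+\int\varphi(u)v(x-u)
\big(\omega(y-x+u)-(1-e^{-u})\omega'(y-x)\big)du .
\end{align*}
The bracket is bounded in modulus by $11e^{10|u|}\omega(y-x)$. Hence
$|f_1-f_0|\le f_0/2$, and similarly $|\mu_0-\mu_1|\le\mu_1/2$. The transforms are
$\wt\mu_0=(1+\psi)\wt\mu_1$ and
\begin{equation}\label{eq:f}
\wt f_0(z,\zeta)=\wt v(z+\zeta)\wt\omega(\zeta),\qquad
\wt f_1(z,\zeta)=\wt f_0(z,\zeta)\big(1+\psi(z)+\zeta\nabla\psi(z+\zeta)\big).
\end{equation}
In particular $\wt f_1(z,1)=\wt v(z+1)(1+\psi(z+1))=\wt f_1(z+1,0)$. Together with
$\psi(0)=\psi(1)=0$, this shows that $f_0$ and $f_1$ satisfy \eqref{eq:mart}, and
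that $\mu_0$ is a probability density with $\wt\mu_0(1)=1$.

In model $i\in\{0,1\}$ let $(\log V,\log R)$ have density $f_i$ and let $\log U_0$
have density $\mu_i$. The moments of orders $\pm9$ of $V$, $R$ and $U_0$ are bounded
by a constant $C_2\ge1$. Put $\rho:=1/(2C_2)$. Take $p$ independent copies
$X^{(0)},\dots,X^{(p-1)}$ of the process \eqref{eq:reset} and interlace them,
$X_{jp+l}:=X_j^{(l)}$.

\emph{Membership in $\sP(L_0)$.} By Lemma \ref{lem:reset}, $X$ is stationary and
geometrically $\beta$-mixing, and it satisfies \textbf{[L]} with
$\theta=(0,\dots,0,1/\rho)$. Each row and each column of $\Gamma$ has exactly one
non-zero entry, which is $\rho r_0$ or $\rho^2r_0$. By the lower bound on $v$ we
have $r_0\ge\Var(V)\ge c$. This gives \textbf{[A1]}. Assumption \textbf{[A2]} holds
because $\IE(Y_0^{\pm9})\le C$ and $\mu_i\le C$. On $0\le\Re z\le1$ the factors
$\wt\nu$, $\frac34+\frac14\wt\omega$, $1+\psi$ and $1-\rho\sM_R$ are bounded and
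bounded away from zero. Thus $|\sM_X|\asymp w_X$ and $|\sM_U|\asymp w_U$ there, which
gives \eqref{eq:class} and \textbf{[A3]}.

\emph{Proof of \eqref{eq:sep}.} By \eqref{eq:f}, passing from model $0$ to model $1$
multiplies $\sM_V$ by $1+\psi$ and adds $\wt v(z)z\wt\omega(z)\nabla\psi(z)$ to
$\sM_R(z)$. By Lemma \ref{lem:reset} and \eqref{eq:omega}, at $z=\frac12+it$ it
therefore multiplies $\sM_X(z)$ by $1+\psi(z)+O(e^{-t^2/3}|\nabla\psi(z)|)$. Now use
\eqref{eq:planch}.

\emph{Proof of \eqref{eq:KL}.} In model $i$ the pair $(\log(VU_0),\log R)$ has
density $\bar f_i(x,y)=\int f_i(x-u,y)\mu_i(u)du$. Since $\mu_0$ gives mass at least
$\frac12$ to a fixed bounded interval, $\bar f_0(x,y)\ge ce^{-10|x|-10|y-x|}$. Hence
\[
\KL(\bar f_1,\bar f_0)\le\iint\frac{(\bar f_1-\bar f_0)^2}{\bar f_0}
\le C\sum_{\pm,\pm}\iint\big((\bar f_1-\bar f_0)(x,y)\,e^{\pm5x\pm5(y-x)}\big)^2dxdy .
\]
By \eqref{eq:f} the terms containing $1+\psi$ cancel in the transform of
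$\bar f_1-\bar f_0$. For $|\Re z|,|\Re\zeta|\le5$ all integrals converge absolutely,
and
\[
\iint e^{zx+\zeta(y-x)}(\bar f_1-\bar f_0)(x,y)\,dxdy
=\wt v(z)\nabla\psi(z)\,\zeta\wt\omega(\zeta)\,\wt\mu_1(z-\zeta).
\]
We apply Plancherel's identity in the variables $(x,y-x)$, on the lines
$z=\pm5+it$ and $\zeta=\pm5+it'$. There $|\wt v(z)|\le Cw_X(t)$ and
\[
|\wt\mu_1(z-\zeta)|\le Cw_U(t-t')\le Cw_U(t)\br{t'}^\gamma e^{b|t'|}.
\]
By \eqref{eq:omega} the integral over $t'$ is finite, so
$\KL(\bar f_1,\bar f_0)\le CI(\psi)$.

The data are a function, the same in both models, of $n+2p$ independent triples
distributed as $(VU_0,R,\varepsilon_0)$ and of one independent initial value of $W$
for each of the $p$ copies. An initial value is a product of $N_0$ independent
copies of $R$, and $N_0$ has the same law in both models, with $\IE(N_0)\le1$. The
chain rule and the data processing inequality give
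$\KL(\IP_1,\IP_0)\le(n+3p)\KL(\bar f_1,\bar f_0)\le CnI(\psi)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BNS} O.~E. Barndorff-Nielsen and N.~Shephard. Non-Gaussian
Ornstein--Uhlenbeck-based models and some of their uses in financial economics.
\emph{J. R. Stat. Soc. B} 63, 2001.

\bibitem{BG} D.~Belomestny and A.~Goldenshluger. Nonparametric density estimation
from observations with multiplicative measurement errors. \emph{Ann. Inst. Henri
Poincar\'e Probab. Stat.} 56, 2020.

\bibitem{BP} D.~Belomestny and V.~Panov. Statistical inference for generalized
Ornstein--Uhlenbeck processes. \emph{Electron. J. Stat.} 9, 2015.

\bibitem{Ber} H.~C.~P. Berbee. \emph{Random Walks with Stationary Increments and
Renewal Theory}. Mathematisch Centrum, Amsterdam, 1979.

\bibitem{BM} S.~Brenner Miguel. Volatility density estimation by multiplicative
deconvolution. arXiv:2210.00054, 2022.

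\bibitem{BCJ} S.~Brenner Miguel, F.~Comte and J.~Johannes. Spectral cut-off
regularisation for density estimation under multiplicative measurement errors.
\emph{Electron. J. Stat.} 15, 2021.

\bibitem{BJS} S.~Brenner Miguel, J.~Johannes and M.~Siebel. Multiplicative
deconvolution under unknown error distribution. arXiv:2308.08423, 2023.

\bibitem{BMP} S.~Brenner Miguel and N.~Phandoidaen. Multiplicative deconvolution in
survival analysis under dependency. arXiv:2107.05267, 2021.

\bibitem{CK} F.~Comte and J.~Kappus. Density deconvolution from repeated
measurements without symmetry assumption on the errors. \emph{J. Multivariate Anal.}
140, 2015.

\bibitem{Dav} Yu.~A. Davydov. Convergence of distributions generated by stationary
stochastic processes. \emph{Theory Probab. Appl.} 13, 1968.

\bibitem{GLL20} \'E.~Gassiat, S.~Le~Corff and L.~Leh\'ericy. Identifiability and
consistent estimation of nonparametric translation hidden Markov models with general
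state space. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem{GLL22} \'E.~Gassiat, S.~Le~Corff and L.~Leh\'ericy. Deconvolution with
unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.}
50, 2022.

\bibitem{GL} D.~P. Gaver and P.~A.~W. Lewis. First-order autoregressive gamma
sequences and point processes. \emph{Adv. Appl. Probab.} 12, 1980.

\bibitem{HS} Y.~Hu and M.~Shum. Nonparametric identification of dynamic models with
unobserved state variables. \emph{J. Econometrics} 171, 2012.

\bibitem{JS} J.~Johannes and M.~Siebel. Linear functional estimation under
multiplicative measurement error with unknown error distribution. arXiv:2611.12516,
2026.

\bibitem{KR} T.~Klein and E.~Rio. Concentration around the mean for maxima of
empirical processes. \emph{Ann. Probab.} 33, 2005.

\bibitem{Kot} I.~Kotlarski. On characterizing the gamma and the normal distribution.
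\emph{Pacific J. Math.} 20, 1967.

\bibitem{LV} T.~Li and Q.~Vuong. Nonparametric estimation of the measurement error
model using multiple indicators. \emph{J. Multivariate Anal.} 65, 1998.

\bibitem{MR} N.~Meddahi and E.~Renault. Temporal aggregation of volatility models.
\emph{J. Econometrics} 119, 2004.

\bibitem{Neu} M.~H. Neumann. On the effect of estimating the error density in
nonparametric deconvolution. \emph{J. Nonparametr. Stat.} 7, 1997.

\bibitem{Nor} N.~E. N\"orlund. \emph{Vorlesungen \"uber Differenzenrechnung}.
Springer, 1924.

\bibitem{Pak} A.~G. Pakes. Length biasing and laws equivalent to the log-normal.
\emph{J. Math. Anal. Appl.} 197, 1996.

\bibitem{Sch} S.~M. Schennach. Estimation of nonlinear models with measurement
error. \emph{Econometrica} 72, 2004.

\bibitem{Sti} T.~J. Stieltjes. Recherches sur les fractions continues. \emph{Ann.
Fac. Sci. Toulouse} 8, 1894.

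\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{Var} Y.~Vardi. Multiplicative censoring, renewal processes, deconvolution
and decreasing density: nonparametric estimation. \emph{Biometrika} 76, 1989.

\bibitem{Wal} A.~M. Walker. Some consequences of superimposed error in time series
analysis. \emph{Biometrika} 47, 1960.

\bibitem{Wid} D.~V. Widder. \emph{The Laplace Transform}. Princeton University
Press, 1941.

\end{thebibliography}

\end{document}
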